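# Tight Iteration Bounds for the Smoothing Proximal Gradient Algorithm for Convex Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex clustering groups data by minimizing a strongly convex, nonsmooth function. The smoothing proximal gradient algorithm (Sproga) of Zhou, Du and Cai runs FISTA from the zero matrix on a fixed smooth approximation of this function, and is known to reach accuracy $\epsilon$ in $O(1/\epsilon)$ iterations. In this paper, we determine how far that bound can be improved. We show that every iterate lies within $\sqrt{\epsilon/2}$ of a scalar multiple of the exact solution, where the scalar depends only on the iteration number and the step size. Consequently, on every fixed instance with a nonzero solution, the number of iterations after which the error stays below $\epsilon$ is $\Theta(\epsilon^{-5/6})$ as $\epsilon\to0$. The error first falls below $\epsilon$ much earlier, after $\Theta(\epsilon^{-1/2})$ iterations. Dividing the $t$th iterate by the scalar gives error $O(1/t^2)$ whenever the smoothing parameter is small enough for that $t$. The starting point matters. If Sproga starts at the data instead, the original bound is attained within a factor of 24, on nearest-neighbor instances whose size grows with the required accuracy.

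## 1 Introduction

Clustering methods such as K-means search over partitions and can stop at a poor one. Convex clustering [1, 2, 3] avoids this by giving each data point its own center and penalizing the distances between centers. Its sparse version [4] adds a penalty that discards features. The objective has a unique minimizer but is not smooth, and large datasets call for first-order algorithms that use little memory.

Zhou, Du and Cai [5] proposed such an algorithm, named Sproga. It replaces the fusion penalty by Nesterov's smooth approximation [6] and applies FISTA [7], starting from zero. Their Theorem 1 guarantees accuracy $\epsilon$ after $O(1/\epsilon)$ iterations, which is the usual bound for this scheme [6, 8, 9].

That bound ignores strong convexity, but the known results on FISTA do not tell us whether it is loose. The smoothed gradient has a Lipschitz constant $L$ of order $1/\epsilon$, and the linear rate in [10] begins to help only after order $L$ iterations. The faster polynomial rates of [11] for general strongly convex functions require more damping than FISTA has. Kinks are also a real obstacle: the absolute value is a known slow example for the continuous-time method [12]. Algorithms designed to exploit strong convexity need only $O(\epsilon^{-1/2})$ iterations [13, 14], but they vary the smoothing parameter or the step sizes. For Sproga itself, we know of neither a better upper bound nor a matching lower bound.

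In this paper, we describe the whole trajectory of Sproga, for every dataset, weight graph and fusion norm, with or without feature selection. Up to the smoothing error, the iterates move along the ray from zero through the solution, in the same way as they would for a one-dimensional quadratic. This gives upper and lower bounds that agree up to absolute constants on each instance, once $\epsilon$ is small. The exponent $1$ in [5] can be lowered to $5/6$ and no further. The same description shows that a final rescaling recovers the $O(1/t^2)$ rate of [13, 14] with a fixed smoothing parameter. Finally, we construct examples showing that the bound of [5] is tight when arbitrary starting points are allowed.

The oscillation of accelerated methods on quadratics, and its description by Bessel functions, are due to Su, Boyd and Candès [11]. Solutions that move along a ray are familiar from gradient flows of homogeneous functionals with eigenvector data [15]. Our contribution is to show that the discrete, smoothed algorithm follows such a ray for all data, without accumulating error. The proof adapts the potential function of Beck and Teboulle [7] to a moving comparison point.

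## 2 Methods

### 2.1 Convex Clustering Formulation

Let $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ be the data, and let $\mathcal E$ be a nonempty set of edges with weights $\omega_l>0$. For an edge $l=(i,j)$, the vector $C_l\in\mathbb R^n$ has entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. We minimize
$$
f(U)=\tfrac12\|U-X\|^2+P(U)+Q(U),
$$
where
$$
P(U)=\lambda\sum_{l\in\mathcal E}\omega_l\|UC_l\|_q,\qquad Q(U)=\gamma\sum_{k=1}^p\nu_k\|a_k\|_2 .
$$
Here $\|\cdot\|$ is the Frobenius norm, $a_k$ is the $k$th row of $U$, $1\le q\le\infty$, $\lambda>0$, and $\gamma,\nu_k\ge0$. We write $U^*$ for the minimizer, $f^*=f(U^*)$ and $R=\|U^*\|$. The notation $A\asymp B$ means that $A/B$ lies between two positive absolute constants.

### 2.2 Smoothing Proximal Gradient Algorithm

Let $q^*$ be the exponent dual to $q$. For $\mu>0$, the smoothed penalty is
$$
P_\mu(U)=\lambda\sum_{l\in\mathcal E}\omega_l\max_{\|\alpha\|_{q^*}\le1}\Big(\alpha^TUC_l-\frac\mu2\|\alpha\|_2^2\Big).
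$$
It is convex, and by [6, 5]
$$
P-\delta\le P_\mu\le P,\qquad \nabla P_\mu\text{ is }\kappa\text{-Lipschitz},\tag{1}
$$
with
$$
\delta=\frac{\mu\lambda}{2}\,p^{\max\{0,\,2/q-1\}}\sum_l\omega_l,\qquad \kappa=\frac{2\lambda}{\mu}\sum_l\omega_l .\tag{2}
$$
Put $L=1+\kappa$ and $\Lambda=\sqrt{\kappa\delta}$. The number $\Lambda$ does not depend on $\mu$, and it equals $\lambda\sum_l\omega_l$ when $q\ge2$.

Let $\tau_0=0$, $\tau_{t+1}=(1+\sqrt{1+4\tau_t^2})/2$ and $\beta_t=(\tau_t-1)/\tau_{t+1}$. Starting from $U^{-1}=U^0=0$, Sproga computes
$$
\begin{aligned}
V^t&=U^t+\beta_t(U^t-U^{t-1}),\\
U^{t+1}&=\operatorname{prox}_{Q/L}\Big(V^t-\tfrac1L\big(V^t-X+\nabla P_\mu(V^t)\big)\Big).
\end{aligned}\tag{3}
$$
This is Algorithm 1 of [5], indexed from zero and without its stopping test. Line 14 of that algorithm prints a minus sign before the momentum term. We use the plus sign of FISTA, which the text and the convergence proof of [5] both require.

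The *standard parameters* for accuracy $\epsilon$ are obtained by choosing $\mu$ so that $\delta=\epsilon/4$. Then $L=1+4\Lambda^2/\epsilon$. For $q=2$, these are the parameters of Theorem 1 in [5].

The error is not monotone, so we distinguish two iteration counts:
$$
\begin{aligned}
T_\epsilon&=\min\{T: f(U^t)-f^*\le\epsilon\text{ for all }t\ge T\},\\
H_\epsilon&=\min\{t: f(U^t)-f^*\le\epsilon\}.
\end{aligned}
$$
The analysis of [5] gives, up to rounding and for any starting point,
$$
T_\epsilon\le 2\,\|U^0-U^*\|\sqrt{L/\epsilon}.\tag{4}
$$
For the zero start and $\epsilon\le\Lambda^2$, the right side is of order $\Lambda R/\epsilon$.

Theorems 1–3 below use only (1) and the fact that $P$ and $Q$ are finite, convex and positively homogeneous. They therefore also cover total variation denoising, for example. They remain valid, with $L$ and $\Lambda$ redefined accordingly, for the smaller Lipschitz constant
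$$
\kappa=\frac\lambda\mu\Big\|\sum_l\omega_lC_lC_l^T\Big\|_{\rm op}.\tag{5}
$$

### 2.3 Convergence rate and iteration complexity

Define scalars by $\varphi_{-1}=\varphi_0=1$ and
$$
\varphi_{t+1}=(1-1/L)\big(\varphi_t+\beta_t(\varphi_t-\varphi_{t-1})\big).\tag{6}
$$
These are the FISTA iterates for the function $\varphi^2/2$. They depend only on $t$ and $L$.

**Theorem 1.** *Start Sproga at zero, with any $\mu>0$. For every $t\ge1$,*
$$
\|U^t-(1-\varphi_t)U^*\|\le\sqrt{2\delta}\,\min\{1,\tau_t/\sqrt\kappa\}\tag{7}
$$
*and*
$$
|\varphi_t|R-\sqrt{2\delta}\ \le\ \sqrt{2\big(f(U^t)-f^*\big)}\ \le\ \sqrt{1+1/\kappa}\;|\varphi_t|R+\sqrt{2\delta}.\tag{8}
$$

The proof is in Appendix B. The ray appears because a homogeneous penalty has the same subdifferential at $cU^*$ for all $c>0$. Hence $(c-1)U^*$ is a subgradient of $f$ at $cU^*$. Sproga does not compute this subgradient, and its iterates generally leave the ray at the first step. The theorem says that momentum never amplifies the deviation beyond the smoothing error.

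Together with Lemma 1 in Appendix A, the theorem gives a convergence curve whose shape is the same for all datasets. Fix an instance, use the standard parameters, and let $\epsilon\to0$ with $t/\sqrt L\to r>0$. Then
$$
U^t\to\Big(1-\frac{2J_1(r)}r\Big)U^*,\qquad f(U^t)-f^*\to\frac{2J_1(r)^2}{r^2}R^2,
$$
where $J_1$ is the Bessel function of order one. The iterates pass the solution, overshoot it, and then oscillate around it. The next theorem, proved in Appendix C, gives the resulting iteration counts.

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Start Sproga at zero with the standard parameters, and let $0<\epsilon\le\min\{c_0R^2,\Lambda^2\}$.*

*(i) We have*
$$
T_\epsilon\asymp L\,\ln\!\Big(1+\frac{(R^2/\epsilon)^{1/3}}{\sqrt L}\Big).
$$
*In particular, if also $\epsilon\le\Lambda^6/R^4$, then*
$$
T_\epsilon\asymp\Lambda R^{2/3}\epsilon^{-5/6}.
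$$

*(ii) We have*
$$
\frac{\Lambda}{\sqrt\epsilon}\le H_\epsilon\le C_0\Big(1+\frac R\Lambda\Big)^{2/3}\frac{\Lambda}{\sqrt\epsilon}.
$$

*(iii) For a fixed instance with $0<R\le\Lambda$, the ratio $H_\epsilon/\sqrt L$ tends, as $\epsilon\to0$, to the first positive zero $3.8317\ldots$ of $J_1$.*

The lower bounds hold on every instance in this range. For given $R$ and $\Lambda$, well separated clusters or a well connected graph can change $T_\epsilon$ by at most a constant factor.

### 2.4 Parameter selection

In the analysis behind (4), decreasing $\mu$ improves the approximation but slows the algorithm. Theorem 1 shows that the slow early progress is in the length of $U^t$, which is off by a known factor. We can divide this factor out.

**Theorem 3.** *Start Sproga at zero, and let $t\ge1$. For every $\mu$ small enough that $\kappa\ge2t^2$,*
$$
f\Big(\frac{U^t}{1-\varphi_t}\Big)-f^*\le\frac{80\Lambda^2}{t^2}.
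$$

The proof is in Appendix C. With the constant (2), the condition reads $\mu\le\lambda\sum_l\omega_l/t^2$. The bound does not involve $X$ or $\gamma$, and it does not deteriorate as $\mu\to0$. Computing (6) takes a constant number of extra scalars, so the memory advantage of Sproga is preserved.

## 3 Worst-Case Examples

### 3.1 Starting at the data

The data matrix is the solution for $\lambda=\gamma=0$, so it is a natural alternative starting point. Our first example shows that (4) cannot be improved by more than a constant factor for this start.

Let $n=2m$, and let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$. The data points are $2e_j\pm e_0$ for $j=1,\dots,m$. Their 1-nearest-neighbor graph joins the two points of each pair. Give these edges unit weights, and take $q=2$, $\lambda=9$ and $\gamma=0$.

**Theorem 4.** *There is an absolute constant $C_1$ with the following property. Let $0<\bar\epsilon\le1/200$, let $n\ge C_1/\bar\epsilon^2$ be even, and put $\epsilon=n\bar\epsilon$. Run (3) on this instance from $U^{-1}=U^0=X$, with the standard parameters and the constant (2). Then $T_\epsilon$ is at least $1/24$ of the right side of (4).*

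The proof is in Appendix D. On this instance, the zero matrix is twice as far from $U^*$ as $X$ is. Yet as $\bar\epsilon\to0$, the start at $X$ gives $T_\epsilon\asymp\sqrt L\,\bar\epsilon^{-1/2}$, while the start at zero gives $T_\epsilon\asymp\sqrt L\,\bar\epsilon^{-1/3}$.

### 3.2 Other step sizes and smoothing schedules

A *span method* starts with $\mathcal S_0=\operatorname{span}\{X\}$. At step $j$, it chooses any $V^j\in\mathcal S_j$ and $\mu_j>0$, and sets
$$
\mathcal S_{j+1}=\mathcal S_j+\operatorname{span}\{\nabla P_{\mu_j}(V^j)\}.
$$
After $t$ steps it returns a point of $\mathcal S_t$. For $\gamma=0$, this class contains Sproga started at zero with any scalar step sizes, momentum, restarts, rescaling or schedule for $\mu$.

**Proposition 1.** *For every $t\ge1$, there is an instance on a path, with $p=1$ and $\gamma=0$, on which every span method has error at least $\Lambda^2/(64t^2)$ after $t$ steps. Here $\Lambda$ is defined using (5).*

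Thus Theorem 3, with the constant (5), is worst-case optimal in this class up to an absolute factor. The proof is the classical chain argument [16], which we include in Appendix E.

## 4 Conclusion

In this paper, we have shown that Sproga, started at zero, follows a known scalar multiple of the solution up to the smoothing error. On every fixed instance with a nonzero solution, its error first falls below $\epsilon$ after $\Theta(\epsilon^{-1/2})$ iterations and stays there after $\Theta(\epsilon^{-5/6})$ iterations. With a sufficiently small smoothing parameter, one rescaling gives the rate $O(1/t^2)$.

For general starting points, the bound of Zhou, Du and Cai is tight up to a constant. Our example for this uses a growing number of points. We have not determined the worst exponent for a fixed instance with an arbitrary start.

## Appendix A: Derivation of the bounds on $\varphi_t$

We use the following elementary facts throughout:
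$$
\tau_{t+1}^2-\tau_{t+1}=\tau_t^2,\qquad \frac{t+1}2\le\tau_t\le t\quad(t\ge1),\qquad \frac{\tau_t}t\to\frac12 .
$$
Put $\rho=1-1/L$ and $\zeta_t=\varphi_{t-1}+\tau_t(\varphi_t-\varphi_{t-1})$. With $\theta=1/\tau_{t+1}$, these definitions and (6) give
$$
\varphi_{t+1}/\rho=(1-\theta)\varphi_t+\theta\zeta_t,\qquad \varphi_{t+1}=(1-\theta)\varphi_t+\theta\zeta_{t+1}.\tag{9}
$$

**Lemma 1.**

*(a) For $t\ge1$, we have $|\zeta_t|\le\rho$ and $|\varphi_t|\le\rho$.*

*(b) If $2t^2\le\kappa$, then $\varphi_t\ge1/2$ and $1-\varphi_t\ge\tau_t^2/(4\kappa)$.*

*(c) There is an absolute constant $K$ such that, for $L\ge2$ and real $T\ge K\sqrt L$,*
$$
\sup_{t\ge T}|\varphi_t|\le K(\sqrt L/T)^{3/2}e^{-T/(2L)},\tag{10}
$$
$$
\max_{T\le t\le2T}|\varphi_t|\ge K^{-1}(\sqrt L/T)^{3/2}e^{-2T/L},\tag{11}
$$
$$
\min_{T\le t\le2T}|\varphi_t|\le KL^{-1/2}(\sqrt L/T)^{3/2}.\tag{12}
$$

*(d) As $L\to\infty$, the difference $\varphi_t-2J_1(r)/r$ tends to zero uniformly for bounded $r=t/\sqrt L$. At $r=0$, the quotient is read as $1$.*

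*Proof.* (a) Let $h=\kappa^{-1/2}$, $\eta_t=h\tau_t\varphi_t$ and $\sigma_t=\tau_t/\tau_{t+1}$. Since $1/\rho=1+h^2$, equations (9) become
$$
\zeta_{t+1}=\zeta_t-h\eta_{t+1},\qquad \eta_{t+1}=\sigma_t\eta_t+h\zeta_{t+1}.
$$
The complex numbers $w_t=\zeta_t+i\eta_t$ therefore satisfy
$$
w_0=1,\qquad (1-ih)\,w_{t+1}=\zeta_t+i\sigma_t\eta_t .\tag{13}
$$
Hence $|w_t|\le\rho^{t/2}$, which gives $|\zeta_t|\le\rho$ for $t\ge2$. Also $\zeta_1=\rho$. By (9), $\varphi_t$ is a convex combination of $\zeta_1,\dots,\zeta_t$, so it obeys the same bound.

(b) Put $s_t=\tau_t^2/\kappa$. Summing the recurrences gives
$$
\zeta_t=1-\sum_{j=1}^t(s_j-s_{j-1})\varphi_j,\qquad s_t\varphi_t=\sum_{j=1}^t(s_j-s_{j-1})\zeta_j.\tag{14}
$$
The case $t=0$ is trivial. If $t\ge1$ and $2t^2\le\kappa$, then $s_t\le1/2$. For $j\le t$, we obtain in turn $\zeta_j\ge1/2$, $\varphi_j\ge1/2$ and $1-\zeta_j\ge s_j/2$. It follows that
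$$
s_t(1-\varphi_t)\ge\tfrac12\sum_{j\le t}(s_j-s_{j-1})s_j\ge s_t^2/4 .
$$

(c) Now $h\le1$. Let $\vartheta=\arctan h$, so that $\pi h/4\le\vartheta\le h$. By (13), $w_t$ never vanishes, and we can choose its arguments $\psi_t$ so that
$$
\psi_0=0,\qquad \psi_{t+1}=\psi_t+\vartheta+d_t .
$$
Here $d_t$ is the change of argument caused by multiplying the imaginary part by $\sigma_t$. This map is $w\mapsto\frac{1+\sigma_t}2w+\frac{1-\sigma_t}2\bar w$, and $1-\sigma_t^2=1/\tau_{t+1}$. Thus $d_0=0$ and
$$
|d_t|\le\arcsin\frac{1-\sigma_t}{1+\sigma_t}\le\frac1{\tau_{t+1}}\le\frac2t\qquad(t\ge1).
$$
In the first quadrant, the map moves the argument toward zero. Hence $0\le\psi_t\le th$ for $t\le1/h$.

Taking moduli in (13) gives
$$
|w_{t+1}|^2=\rho\,|w_t|^2\Big(1-\frac{\sin^2\psi_t}{\tau_{t+1}}\Big).
$$
Let $t_0=\lceil1/h\rceil$. The terms $\sin^2\psi_j/\tau_{j+1}$ are at most $1/\tau_2<0.62$, and their squares have a bounded sum. Those with $j<t_0$ sum to at most $\sum_{j<t_0}2jh^2\le2$. So for $t\ge t_0$,
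$$
\ln|w_t|^2=t\ln\rho-\frac12\sum_{j=t_0}^{t-1}\frac{1-\cos2\psi_j}{\tau_{j+1}}+O(1).\tag{15}
$$

To bound the oscillating part, note that
$$
(e^{2i\vartheta}-1)e^{2i\psi_j}=e^{2i\psi_{j+1}}-e^{2i\psi_j}+O(1/j).
$$
Multiply by the decreasing weights $1/\tau_{j+1}$ and sum over $t_0\le j<t$. Summation by parts shows that the right side sums to $O(1/t_0)=O(h)$. Since $|e^{2i\vartheta}-1|\ge h$, the cosine terms in (15) contribute $O(1)$.

For the remaining part, the identity $1-1/\tau_{j+1}=\tau_j^2/\tau_{j+1}^2$ gives
$$
\sum_{j=t_0}^{t-1}\frac1{\tau_{j+1}}=2\ln\frac{\tau_t}{\tau_{t_0}}+O(1).
$$
Thus $|w_t|^2\asymp\rho^t/(ht)$, and
$$
|\varphi_t|=\frac{|w_t|}{h\tau_t}|\sin\psi_t|,\qquad \frac{|w_t|}{h\tau_t}\asymp\rho^{t/2}(\sqrt L/t)^{3/2}\qquad(t\ge t_0).
$$
As $e^{-2/L}\le\rho\le e^{-1/L}$, this proves (10).

If $T\ge20/h$, then on $[T,2T]$ the increments of $\psi_t$ lie in $[\vartheta/2,3\vartheta/2]$ and add up to more than $2\pi$. Each increment is at most $3\pi/8$. The interval therefore contains an index with $|\sin\psi_t|\ge1/2$ and an index with $|\sin\psi_t|\le h$. These give (11) and (12).

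(d) Interpolate the points $(s_t,\zeta_t)$ linearly. By (14), the interpolants are 1-Lipschitz, so every sequence of them has a locally uniformly convergent subsequence. On bounded intervals, the mesh $s_t-s_{t-1}=\sqrt{s_t/\kappa}$ tends to zero. By (14), any limit $\zeta$ satisfies
$$
\zeta(s)=1-\int_0^s\varphi(u)\,du,\qquad\text{where}\quad \varphi(s)=\frac1s\int_0^s\zeta(u)\,du,
$$
and $\varphi_t-\varphi(s_t)\to0$ uniformly along the subsequence.

Gronwall's inequality, applied to the running maximum of the absolute difference of two solutions, shows that this system has only one solution. Substituting power series shows that it is $\zeta(s)=J_0(2\sqrt s)$, $\varphi(s)=J_1(2\sqrt s)/\sqrt s$. Finally, $2\sqrt{s_t}-t/\sqrt L\to0$ uniformly when $t/\sqrt L$ is bounded. ∎

## Appendix B: Proof of Theorem 1

**Removing the linear terms.** By optimality, $X-U^*=Y_P+Y_Q$ for some $Y_P\in\partial P(U^*)$ and $Y_Q\in\partial Q(U^*)$. Define
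$$
\tilde P=P-\langle Y_P,\cdot\rangle,\qquad \tilde P_\mu=P_\mu-\langle Y_P,\cdot\rangle,\qquad \tilde Q=Q-\langle Y_Q,\cdot\rangle .
$$
Since $P$ and $Q$ are convex and positively homogeneous, $\tilde P$ and $\tilde Q$ are nonnegative and vanish on the ray $\{cU^*:c\ge0\}$. By (1), $\tilde P_\mu\ge-\delta$ everywhere and $\tilde P_\mu\le0$ on the ray. Expanding the square in $f$ gives
$$
f(U)-f^*=\tfrac12\|U-U^*\|^2+\tilde P(U)+\tilde Q(U).\tag{16}
$$
Because $L=1+\kappa$, the optimality condition of the proximal step in (3) can be written as
$$
\kappa(V^t-U^{t+1})=U^{t+1}-U^*+\nabla\tilde P_\mu(V^t)+\xi^t,\qquad \xi^t\in\partial\tilde Q(U^{t+1}).\tag{17}
$$

**The deviation from the ray.** Let $Z^t=U^{t-1}+\tau_t(U^t-U^{t-1})$ and $\theta=1/\tau_{t+1}$. Then
$$
V^t=(1-\theta)U^t+\theta Z^t,\qquad U^{t+1}=(1-\theta)U^t+\theta Z^{t+1}.\tag{18}
$$
Define
$$
\begin{aligned}
D^t&=U^t-(1-\varphi_t)U^*,\\
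S^t&=Z^t-(1-\zeta_t)U^*,\\
W^t&=D^t+(1-\varphi_t/\rho)U^*=U^t-\frac{\varphi_t}\kappa U^* .
\end{aligned}
$$
We will evaluate the smooth penalty at $W^t$ rather than $U^t$. This keeps the motion along the ray out of the descent inequality. Indeed, (9) and (18) give
$$
W^{t+1}-V^t=\theta(S^{t+1}-S^t).\tag{19}
$$
Adding $\varphi_{t+1}U^*$ to both sides of (17), we then get
$$
\kappa\theta(S^t-S^{t+1})=D^{t+1}+\nabla\tilde P_\mu(V^t)+\xi^t.\tag{20}
$$
Equations (9) and (18) also give
$$
\begin{aligned}
D^{t+1}-\theta S^{t+1}&=(1-\theta)D^t,\\
U^{t+1}-\theta S^{t+1}&=(1-\theta)U^t+\theta(1-\zeta_{t+1})U^*,\\
W^{t+1}-\theta S^{t+1}&=(1-\theta)W^t+\theta(1-\zeta_{t+1}/\rho)U^*.
\end{aligned}\tag{21}
$$
By Lemma 1(a), both $(1-\zeta_{t+1})U^*$ and $(1-\zeta_{t+1}/\rho)U^*$ lie on the ray.

**The potential.** The subgradient inequality, convexity and the first two lines of (21) imply
$$
\tfrac12\|D^{t+1}\|^2\le(1-\theta)\tfrac12\|D^t\|^2+\theta\langle D^{t+1},S^{t+1}\rangle,\tag{22}
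$$
$$
\tilde Q(U^{t+1})\le(1-\theta)\tilde Q(U^t)+\theta\langle\xi^t,S^{t+1}\rangle.\tag{23}
$$
By smoothness and convexity, every matrix $Y$ satisfies
$$
\tilde P_\mu(W^{t+1})\le\tilde P_\mu(Y)+\langle\nabla\tilde P_\mu(V^t),W^{t+1}-Y\rangle+\frac\kappa2\|W^{t+1}-V^t\|^2 .
$$
Take $Y=W^{t+1}-\theta S^{t+1}$. By (19) and the last line of (21),
$$
\tilde P_\mu(W^{t+1})\le(1-\theta)\tilde P_\mu(W^t)+\theta\langle\nabla\tilde P_\mu(V^t),S^{t+1}\rangle+\frac{\kappa\theta^2}2\|S^{t+1}-S^t\|^2.\tag{24}
$$

Put $\Phi_t=\frac12\|D^t\|^2+\tilde P_\mu(W^t)+\tilde Q(U^t)$. Adding (22)–(24) and using (20) gives
$$
\Phi_{t+1}\le(1-\theta)\Phi_t+\frac{\kappa\theta^2}2\big(\|S^t\|^2-\|S^{t+1}\|^2\big).
$$
After multiplication by $\tau_{t+1}^2$, this says that $\tau_t^2\Phi_t+\frac\kappa2\|S^t\|^2$ is nonincreasing. Its initial value is zero, since $\tau_0=0$ and $S^0=U^0=0$. Writing $\Psi=\tilde P_\mu+\delta$, we conclude that for $t\ge1$,
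$$
\tfrac12\|D^t\|^2+\Psi(W^t)+\tilde Q(U^t)+\frac\kappa{2\tau_t^2}\|S^t\|^2\le\delta.\tag{25}
$$

**The two estimates.** All four terms on the left of (25) are nonnegative. Hence $\|D^t\|\le\sqrt{2\delta}$ and $\|S^t\|\le\tau_t\sqrt{2\delta/\kappa}$. By (21), $D^t$ is a convex combination of $S^1,\dots,S^t$. This proves (7).

The lower bound in (8) follows from (16) and the identity $U^t-U^*=D^t-\varphi_tU^*$.

For the upper bound, note that $\Psi$ is nonnegative and has a $\kappa$-Lipschitz gradient, so $\|\nabla\Psi\|^2\le2\kappa\Psi$. The descent inequality then shows that $\sqrt{2\Psi}$ is $\sqrt\kappa$-Lipschitz. Since $\tilde P\le\Psi$, we have
$$
\sqrt{2\tilde P(U^t)}\le\sqrt{2\Psi(W^t)}+\frac{|\varphi_t|R}{\sqrt\kappa},\qquad \|U^t-U^*\|\le\|D^t\|+|\varphi_t|R .
$$
By (16), $\sqrt{2(f(U^t)-f^*)}$ is therefore at most the Euclidean norm of
$$
\Big(\|D^t\|,\ \sqrt{2\Psi(W^t)},\ \sqrt{2\tilde Q(U^t)}\Big)+|\varphi_t|R\,\big(1,\ \kappa^{-1/2},\ 0\big).
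$$
The first vector has norm at most $\sqrt{2\delta}$ by (25). The triangle inequality completes the proof. ∎

## Appendix C: Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Here $\delta=\epsilon/4$ and $\kappa=4\Lambda^2/\epsilon\ge4$. By (8),
$$
\begin{aligned}
|\varphi_t|R\le\sqrt\epsilon/2\ &\Longrightarrow\ f(U^t)-f^*\le\epsilon,\\
|\varphi_t|R\ge3\sqrt\epsilon\ &\Longrightarrow\ f(U^t)-f^*>\epsilon.
\end{aligned}\tag{26}
$$
These implications also hold at $t=0$, where the error is $R^2/2$ by (16).

(i) Put $M=(R^2/\epsilon)^{1/3}$ and $y=M/\sqrt L$. For a constant $b>0$, let $x=b\ln(1+y)$ and $T=Lx$. By concavity, $T\ge b\sqrt L\ln(1+M)$. So Lemma 1(c) applies to both values of $b$ chosen below, provided that $c_0$ is small enough. Note that
$$
(\sqrt L/T)^{3/2}R/\sqrt\epsilon=(y/x)^{3/2}.
$$

First take $b=\max\{3,(2K)^{2/3}\}$. Then
$$
xe^{x/3}\ge b(1+y)\ln(1+y)\ge by .
$$
By (10), $|\varphi_t|R/\sqrt\epsilon\le Kb^{-3/2}\le1/2$ for all $t\ge T$. Hence $T_\epsilon\le\lceil T\rceil$.

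Next take $b=\min\{3/8,(3K)^{-2/3}\}$. Then
$$
xe^{4x/3}\le b\sqrt{1+y}\,\ln(1+y)\le by .
$$
By (11), some $t\ge T$ has $|\varphi_t|R/\sqrt\epsilon\ge K^{-1}b^{-3/2}\ge3$. Hence $T_\epsilon>T$.

This proves the first formula. If $\epsilon\le\Lambda^6/R^4$, then $y\le1/2$, and
$$
L\ln(1+y)\asymp M\sqrt L\asymp\Lambda R^{2/3}\epsilon^{-5/6}.
$$

(ii) We may assume that $c_0\le1/36$. By Lemma 1(b) and (26), the error exceeds $\epsilon$ for all $t\le\sqrt{\kappa/2}=\sqrt2\Lambda/\sqrt\epsilon$.

For the upper bound, apply (12) with $T=b\sqrt L(1+R/\Lambda)^{2/3}$, where $b$ is a large absolute constant. Since $L^{-1/2}\le\sqrt\epsilon/(2\Lambda)$, some $t\le2T$ satisfies $|\varphi_t|R\le\sqrt\epsilon/2$.

(iii) Let $r_0$ be the first positive zero of $J_1$, and fix a small $u>0$. By Lemma 1(d), as $\epsilon\to0$, the numbers $\varphi_t$ stay above a positive constant for $t\le(r_0-u)\sqrt L$. Thus $H_\epsilon>(r_0-u)\sqrt L$.

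By the same lemma, $\varphi_t$ changes sign before $(r_0+u)\sqrt L$. At the sign change, $t\ge3\sqrt\kappa$, and (9) gives
$$
|\varphi_{t+1}-\varphi_t|\le\frac2{\tau_{t+1}}\le\frac4{3\sqrt\kappa}.
$$
One of these two values therefore has modulus at most $2/(3\sqrt\kappa)=\sqrt\epsilon/(3\Lambda)$. Since $R\le\Lambda$, (26) gives $H_\epsilon\le(r_0+u)\sqrt L+1$. ∎

**Proof of Theorem 3.** Let $s=\tau_t^2/\kappa$ and $c=1-\varphi_t$. Lemma 1(b) gives $\varphi_t>0$ and $c\ge s/4$.

The convex function $\Psi$ is bounded above on the ray. Letting $r\to\infty$ in
$$
\Psi(rU^*)\ge\Psi(V)+\langle\nabla\Psi(V),rU^*-V\rangle
$$
shows that $\langle\nabla\Psi(V),U^*\rangle\le0$ for every $V$. As $U^t=W^t+(\varphi_t/\kappa)U^*$, it follows that $\Psi(U^t)\le\Psi(W^t)$.

By (25), we now have $\tilde P(U^t)+\tilde Q(U^t)\le\delta$. By (7), $\|D^t\|^2\le2\delta s$. Homogeneity and (16) give
$$
f(U^t/c)-f^*=\frac{\|D^t\|^2}{2c^2}+\frac{\tilde P(U^t)+\tilde Q(U^t)}c\le\frac{16\delta}s+\frac{4\delta}s=\frac{20\Lambda^2}{\tau_t^2}\le\frac{80\Lambda^2}{t^2}.\qquad∎
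$$

## Appendix D: Proof of Theorem 4

**Reduction to one variable.** The solution places both centers of pair $j$ at $2e_j$, so $\|X-U^*\|^2=n$. The parameters are $\mu=\bar\epsilon/9$ and $L=1+81n/\bar\epsilon$. The right side of (4) is $2\sqrt{L/\bar\epsilon}$.

By induction, the iterates have columns $2e_j\pm y_te_0$, where $y_t$ is the FISTA sequence with step $1/L$ and start $y_0=1$ for
$$
F(y)=\tfrac12y^2-y+\max_{|\alpha|\le1}\Big(9\alpha y-\frac{\bar\epsilon}4\alpha^2\Big).
$$
The true error is $nF_0(y_t)$, where $F_0(y)=\frac12y^2-y+9|y|\ge8|y|$. We have
$$
F_0-\bar\epsilon/4\le F\le F_0,\qquad 0\le yF'(y)-F(y)\le\tfrac12y^2+\bar\epsilon/4 .
$$
Moreover, $F'$ is Lipschitz with constant $\ell=1+162/\bar\epsilon\le L$.

Let $v_t,z_t$ be the scalar versions of $V^t,Z^t$. Put $g_t=F'(v_t)$, $b_t=\tau_t^2/L$ and $\Delta_t=b_{t+1}-b_t$. Then $\Delta_t^2=b_{t+1}/L$, and
$$
z_{t+1}=z_t-\Delta_tg_t,\qquad b_{t+1}v_t=b_ty_t+\Delta_tz_t,\qquad b_{t+1}y_{t+1}=b_ty_t+\Delta_tz_{t+1}.\tag{27}
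$$

**The potential stays large.** Let $E_t=b_tF(y_t)+z_t^2/2$, so that $E_0=1/2$. From (27),
$$
\begin{aligned}
E_t-E_{t+1}={}&b_{t+1}\Big[F(v_t)-F(y_{t+1})-\frac{g_t^2}{2L}\Big]\\
&+b_t\big[F(y_t)-F(v_t)-g_t(y_t-v_t)\big]+\Delta_t\big[g_tv_t-F(v_t)\big].
\end{aligned}\tag{28}
$$
The three brackets are nonnegative. They are at most $g_t^2/(2L)$, $\ell(y_t-v_t)^2/2$ and $v_t^2/2+\bar\epsilon/4$, respectively.

Let $N$ be the last index with $b_N\le1/(100\bar\epsilon)$. For $t\le N$, the inequality $E_t\le1/2$ implies $b_tF_0(y_t)+z_t^2/2\le1$. Since $y_t$ and $v_t$ are convex combinations of $z_0,\dots,z_t$, we obtain
$$
|z_t|,|y_t|,|v_t|\le\sqrt2,\qquad |g_t|\le12,\qquad 8b_t|y_t|\le1 .
$$
We also have $b_t(y_t-v_t)^2\le(z_t-y_t)^2/L\le8/L$ and $v_t^2=y_{t+1}^2+O(1/L)$. Summing (28) over $t<N$ therefore gives
$$
\frac12-E_N\le\frac12\sum_{t<N}\Delta_ty_{t+1}^2+\frac1{400}+O\Big(\frac N{L\bar\epsilon}\Big).
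$$
The first term on the right is at most
$$
\frac12\int_0^\infty\min\{2,(8b)^{-2}\}\,db=\frac{\sqrt2}8<0.177 .
$$
As $N\le2\tau_N\le\sqrt{L/\bar\epsilon}$, the last term is $O(1/(\bar\epsilon\sqrt n))$. For a large enough $C_1$, we conclude that $E_N\ge0.3$.

**A late iterate has large error.** For a large enough $C_1$, we also have $\Delta_t=\tau_{t+1}/L\le1/100$ for all $t\le N$. Let $N'$ be the first index with $b_N-b_{N'}\le1/50$. Then
$$
b_N-b_{N'}\ge\frac1{100},\qquad b_{N'}\ge\frac1{100\bar\epsilon}-\frac3{100}\ge\frac1{144\bar\epsilon}.
$$

Suppose that $F_0(y_N)\le\bar\epsilon$ and $F_0(y_{N'})\le\bar\epsilon$. Then $z_N^2/2\ge0.3-0.01$, so $|z_N|>0.76$. By (27), $|z_j-z_N|\le12/50$ for $N'\le j\le N$. All these $z_j$ thus have the same sign and modulus at least $1/2$. Summing the last identity in (27) gives
$$
|b_Ny_N-b_{N'}y_{N'}|\ge\tfrac12(b_N-b_{N'})\ge\frac1{200}.
$$
However, $|y_N|,|y_{N'}|\le\bar\epsilon/8$, so the left side is at most $b_N\bar\epsilon/4\le1/400$. This is a contradiction.

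The error therefore exceeds $\epsilon$ at iteration $N'$ or $N$, and
$$
T_\epsilon>N'\ge\tau_{N'}=\sqrt{Lb_{N'}}\ge\tfrac1{12}\sqrt{L/\bar\epsilon}.\qquad∎
$$

## Appendix E: Proof of Proposition 1

Take the path on $n=4t$ vertices, with unit weights and $\lambda=1$. Let $x_i=1$ for $i\le2t$ and $x_i=0$ otherwise.

The solution equals $1-1/(2t)$ on the first half and $1/(2t)$ on the second. Indeed, the edge multipliers $\alpha_{(i,i+1)}=\min\{i,4t-i\}/(2t)$ satisfy the optimality conditions.

An edge whose endpoints both have value zero contributes nothing to $\nabla P_\mu$. By induction, every element of $\mathcal S_j$ vanishes at the indices greater than $2t+j$. The last $t$ entries of the output are therefore zero. By (16), its error is at least $\frac t2(2t)^{-2}=1/(8t)$.

The Laplacian of the path has norm at most $4$, so (5) gives $\Lambda^2\le8t$. Hence $1/(8t)\ge\Lambda^2/(64t^2)$. ∎

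## References

[1] T. D. Hocking, A. Joulin, F. Bach and J.-P. Vert. Clusterpath: an algorithm for clustering using convex fusion penalties. *ICML*, 2011.

[2] F. Lindsten, H. Ohlsson and L. Ljung. Clustering using sum-of-norms regularization: with application to particle filter output computation. *IEEE Statistical Signal Processing Workshop*, 2011.

[3] E. C. Chi and K. Lange. Splitting methods for convex clustering. *J. Comput. Graph. Statist.* 24, 2015.

[4] B. Wang, Y. Zhang, W. W. Sun and Y. Fang. Sparse convex clustering. *J. Comput. Graph. Statist.* 27, 2018.

[5] X. Zhou, C. Du and X. Cai. An efficient smoothing proximal gradient algorithm for convex clustering. arXiv:2006.12592, 2020.

[6] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.* 103, 2005.

[7] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2, 2009.

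[8] X. Chen, Q. Lin, S. Kim, J. G. Carbonell and E. P. Xing. Smoothing proximal gradient method for general structured sparse regression. *Ann. Appl. Stat.* 6, 2012.

[9] A. Beck and M. Teboulle. Smoothing and first order methods: a unified framework. *SIAM J. Optim.* 22, 2012.

[10] B. Li, B. Shi and Y.-X. Yuan. Linear convergence of forward-backward accelerated algorithms without knowledge of the modulus of strong convexity. *SIAM J. Optim.* 34, 2024.

[11] W. Su, S. Boyd and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *J. Mach. Learn. Res.* 17, 2016.

[12] V. Apidopoulos, J.-F. Aujol and C. Dossal. The differential inclusion modeling FISTA algorithm and optimality of convergence rate in the case $b\le3$. *SIAM J. Optim.* 28, 2018.

[13] Y. Nesterov. Excessive gap technique in nonsmooth convex minimization. *SIAM J. Optim.* 16, 2005.

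[14] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40, 2011.

[15] M. Burger, G. Gilboa, M. Moeller, L. Eckardt and D. Cremers. Spectral decompositions using one-homogeneous functionals. *SIAM J. Imaging Sci.* 9, 2016.

[16] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
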